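# The logarithmic price of lookahead in receding horizon sequential greedy persistent monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider mobile agents that collect bounded, concave, resetting rewards on graphs in synchronous steps. The agents plan $H$ steps by the sequential greedy algorithm, execute $E$ of them, and plan again. Each plan earns at least half of the optimum of its own window. We ask what factor the executed policy loses in long-run reward. If $E=1$ and each agent can move between any two of its nodes in one step, the worst-case loss over instances and tie-breaking is $\ln H+O(1)$, so looking further ahead weakens the guarantee. For Poisson detection rewards in the same setting, exact optimization of every window loses at most a factor 9, whereas sequential greedy planning by heterogeneous agents can lose a factor of order $\sqrt{\ln H}$. On graphs of diameter at most $D$, the loss is $O(1+\ln(H/E))$ if $E\ge4D$. It is unbounded, even for one agent with Poisson rewards, if $E<D$ and $H\ge 2D-1$.

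*Keywords:* Persistent monitoring, Receding horizon control, Submodular optimization, Closed-loop performance.

## 1. INTRODUCTION

A team of mobile sensors that patrols an area for a long time cannot afford to optimize its whole mission at once. A practical alternative is to plan over a short window, let the agents choose their routes one after another, and plan again as soon as the first moves are complete. Most of the visits in such a plan are provisional. An agent may keep postponing a visit, and its teammates may keep avoiding that node because they expect the visit to take place. In this paper, we determine how much reward can be lost in this way.

Our scenario is that of Rezazadeh and Kia [1]. Scanning a node pays the probability that a Poisson event has occurred there since the previous scan. They observe that the team reward is monotone and submodular, so sequential greedy planning attains half of the optimum of each window. Their journal paper [2] treats general concave rewards and adds a terminal term to counter shortsightedness. In both papers the factor $1/2$ concerns a single plan. We ask whether it carries over to the policy that is executed when no terminal term is used.

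The factor $1/2$ is due to Fisher, Nemhauser and Wolsey [3]. Sequential allocation has been applied to informative paths [4] and to patrolling policies computed offline [5]. Guarantees over a whole mission are known for several schemes that execute everything they plan. Examples are the myopic rule for concave recharging bandits, which attains one half of the optimum [6], stagewise maximization of a time-expanded submodular utility [7], and lookahead in disjoint blocks [8, 9]. Leqi et al. [9], who study a different reward model, leave replanning at every step to future work. In economic model predictive control, Müller and Grüne [10] showed that a controller can wait forever even with arbitrarily long horizons. Multi-step execution [10] and linear discounting [11] repair this, assuming dissipativity, controllability and exact optimization. We know of no earlier bound on the long-run loss of sequential greedy monitoring with overlapping windows.

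We prove such a bound for synchronous steps and bounded concave rewards that do not change over time. It holds whenever the execution horizon allows a detour to any node and back, and it is independent of the numbers of agents and nodes (Theorem 2). On complete graphs with replanning at every step, the bound is $\ln H+O(1)$, and a single agent attains it up to the additive constant under unfavorable tie-breaking. Two agents can lose a factor of order $\ln H$ under any tie-breaking (Theorem 4). For Poisson rewards in this setting, exact optimization has bounded loss (Theorem 3) and sequential greedy planning does not (Theorem 5). Thus a replacement that costs a factor 2 in each window costs an unbounded factor in closed loop. Finally, no guarantee exists if fewer steps are executed than the diameter, however long the planning horizon (Theorem 6).

## 2. PRELIMINARIES

*Notation:* Time is integer valued, and $[s,t]=\{s,\dots,t\}$. The harmonic numbers are $h(n)=\sum_{k=1}^n1/k$, with $h(0)=0$. We write $\mathbb P$ and $\mathbb E$ for probability and expectation. For a set $\mathcal T$ of times and an integer $a\ge1$, we let
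$$C_a(\mathcal T)=\bigcup_{t\in\mathcal T}[t,t+a-1].$$

*Reward functions:* A reward function is a bounded, nondecreasing, concave map $\psi:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ with $\psi(0)=0$. The *Poisson reward* of rate $\lambda\ge0$ is $\psi(t)=1-\mathrm e^{-\lambda t}$. A node of rate zero models an intermediate point of a long corridor. A *ramp reward* is $\psi(t)=c\min(t,a)$. It is the expected number of new events found when Poisson events of rate $c$ stay visible for $a$ steps.

Every reward function is a mixture of ramps. Indeed, let $\mu_a=2\psi(a)-\psi(a-1)-\psi(a+1)\ge0$. The increments of $\psi$ tend to zero, so $\psi(t)-\psi(t-1)=\sum_{a\ge t}\mu_a$. Hence
$$\psi(t)=\sum_{a\ge1}\mu_a\min(t,a),\qquad \sum_{a\ge1}a\mu_a=\sup\psi. \tag{1}$$

*Submodular functions:* For a set function $\mathsf R$, let $\Delta(Q|S)=\mathsf R(S\cup Q)-\mathsf R(S)$. The function is monotone and submodular if $\Delta(Q|S)\ge\Delta(Q|S')\ge0$ for all $Q$ and all $S\subset S'$.

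**Theorem 1.** (See [3]). Let $\mathsf R$ be monotone and submodular with $\mathsf R(\emptyset)=0$. Select one set from each of $M$ finite families in turn, each maximizing the marginal gain given the earlier selections. The union has at least half the value of the best choice of one set per family. □

## 3. PROBLEM DEFINITION

### 3.1 Problem setting

There are $M$ agents and a set $\mathcal V$ of $N$ nodes. Agent $i$ moves on its own connected undirected graph, whose nodes form a subset of $\mathcal V$ and all have self-loops. These graphs have diameter at most $D\ge1$. In particular, $D=1$ means that each agent's graph is complete.

**Assumption 1.** At each step $t=1,2,\dots$, every agent traverses one edge and scans the node it reaches. Simultaneous scans of a node count once.

Equal step durations are also used in the simulations of [1, 2]. A *scan* is a pair $(v,t)$. A *joint walk* consists of one walk per agent, and we identify walks with their sets of scans. For a set $S$ of scans, $S_v$ is the set of times at which $v$ is scanned.

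Node $v$ has a reward function $\psi_v$ and a last pre-mission scan time $t_v^0\le0$, both part of the instance. The *age* of a node is the time since its last scan, and a scan pays $\psi_v$ of the age. Let $\mu_{v,a}$ be the coefficients of $\psi_v$ in (1), and let $\Psi=\sum_v\sup\psi_v$. The total reward of a finite set $S$ of scans is
$$\mathsf R(S)=\sum_{v,a}\mu_{v,a}\Big(\big|C_a(S_v\cup\{t_v^0\})\big|-a\Big), \tag{2}$$
because a scan made $g$ steps after the previous one adds $\min(g,a)$ elements to $C_a$. Thus $\mathsf R$ is monotone and submodular, as stated in [1, 2].

Fix a planning horizon $H$ and an execution horizon $E\in[1,H]$.

**Algorithm 1** Receding horizon sequential greedy

At each time $t=0,E,2E,\dots$, with $S$ the set of scans executed so far, perform the following round.

1. For $i=1,\dots,M$, choose a walk $P^i$ of agent $i$ on $[t+1,t+H]$, continuing from its current position, that maximizes $\Delta(P^i\,|\,S\cup P^1\cup\dots\cup P^{i-1})$.
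2. Execute the first $E$ steps of every $P^i$.

The agents may be taken in a *fixed order*, as in [2]. They may also be relabeled in each round in *best-first order*, as in [1], where the remaining agent with the largest available gain goes next. Replanning after the first completed scan, as in [1], corresponds to $E=1$.

### 3.2 Objective statement

Let $R_T$ be the reward that a run of the algorithm collects in $T$ steps, and let $R_T^\star$ be the largest reward of any $T$-step joint walk from the initial positions. Put
$$J=\liminf_{T\to\infty}R_T/T,\qquad J^\star=\limsup_{T\to\infty}R^\star_T/T.$$
Our objective is to determine how large the *loss* $J^\star/J$ can be in terms of $H$, $E$ and $D$.

## 4. CLOSED-LOOP GUARANTEES

The proofs in this section use two auxiliary results from the Appendix. Lemma A.7 supplies a near-optimal periodic patrol with a random phase. Comparing the plans with that patrol is not enough, since provisional scans can make its scans look worthless. We therefore also compare each plan with copies of itself shifted toward the present. The harmonic number arises from weighting these shifts.

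**Theorem 2.** (Closed-loop guarantee). Let $L=E-2D+2\ge1$. For any reward functions, any order of the agents and any tie-breaking, Algorithm 1 satisfies
$$J^\star\le\frac EL\Big(4+h\big(\lceil H/L\rceil\big)\Big)J. \tag{3}$$
If $D=E=1$, then
$$J^\star\le\big(2+h(H-1)\big)J. \tag{4}$$

**Proof.** Take $O$, $\theta_{v,a}$ and $\Theta$ from Lemma A.7, and let $K=\lceil H/L\rceil$. Fix a round with start time $t$, history $S$, joint plan $P$ and executed reward $G$. Shift the clock so that $I=[t+D,t+E+1-D]$ becomes $[1,L]$. All steps in $I$ are executed.

Let $Q_0$ be the restriction of $O$ to $I$. For $k\in[1,K]$, let $Q_k$ be the joint walk on $I$ that does at time $s$ what $P$ does at time $s+kL$. Here plans are extended past their end by standing still.

Fix $(v,a)$, and write $\theta=\theta_{v,a}$ and $\mathcal T=(S\cup P)_v\cup\{t_v^0\}$. Call $u\in I$ *lost* if $u\notin C_a(\mathcal T)$. This depends only on scans at times at most $u$, all of which actually take place. Let $\ell$ be the number of lost times. Let $g$ be the increase of $|C_a|$ at $v$ caused by the scans executed in this round, and put $\gamma(Q)=|C_a(Q_v)\setminus C_a(\mathcal T)|$. We claim that
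$$\theta\ell\le\mathbb E\gamma(Q_0)+g+\sum_{k=1}^K\frac{\gamma(Q_k)}{\max(1,k-1)}. \tag{5}$$

A lost time $u\ge a$ has $[u-a+1,u]\subset I$, so it contributes $\theta$ to $\mathbb E\gamma(Q_0)$. Let $\ell'$ be the number of lost times $u<a$. If $\ell'=0$, then (5) holds, so suppose $\ell'>0$.

Let $p$ be the largest element of $\mathcal T$ that is at most $0$. Let $q$ be the smallest positive element, or $\infty$ if there is none. Put $u_0=\max(1,p+a)$. Every lost time $u<a$ satisfies $u_0\le u<q$. Hence
$$q-p>a,\qquad \ell'\le L+1-u_0\le L,\qquad \ell'\le a-u_0. \tag{6}$$
Moreover, $[u_0,q-1]$ is disjoint from $C_a(\mathcal T)$. There are three cases.

*Case $q\le L$.* The scan at $q$ is executed, so $g\ge a>\ell'$, and (5) follows.

*Case $q\ge L+a$.* The set of all lost times is $W=[u_0,L]$, and $C_a(O_v\cap W)\subset[u_0,q-1]$. Lemma A.7 gives $\mathbb E\gamma(Q_0)\ge\theta\ell$.

*Case $L<q<L+a$.* Write $q=s+kL$ with $s\in I$ and $k\in[1,K]$. Then $Q_k$ scans $v$ at time $s$, so
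$$\gamma(Q_k)\ge\big|[s,s+a-1]\cap[u_0,q-1]\big|\ge\min(q-s,\;q-u_0,\;a+1-u_0). \tag{7}$$
By (6), the first two entries of the minimum are at least $k\ell'$, and the third exceeds $\ell'$. If $k\ge2$, then $a>(k-1)L$ shows that the third is also at least $(k-2)L+(L+1-u_0)\ge(k-1)\ell'$. Thus $\gamma(Q_k)\ge\max(1,k-1)\ell'$, which completes the proof of (5).

Multiply (5) by $\mu_{v,a}$ and sum over $(v,a)$. By (2), the terms $g$ sum to $G$. By Lemma A.8, the terms $\gamma(Q)$ sum to at most $G$ for every joint walk $Q$ on $I$. Since $\theta L\le(L-\ell)+\theta\ell$, we obtain
$$L\Theta\le\sum_{v,a}\mu_{v,a}(L-\ell_{v,a})+\big(3+h(K)\big)G.$$
Now sum over the first $n$ rounds. Their intervals $I$ are disjoint, so by (2) the first terms on the right add up to at most $R_{nE}+\Psi$. Therefore
$$nL\Theta\le\big(4+h(K)\big)R_{nE}+\Psi.$$
Letting $n\to\infty$, and then $\varepsilon\to0$ in Lemma A.7, proves (3).

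If $D=E=1$, then $L=1$, and $\ell'>0$ forces $q\ge2$. The first case cannot occur. In the third case $s=u_0=\ell'=1$ and $k=q-1\le H-1$, and (7) gives $\gamma(Q_k)\ge k$. So (5) improves to
$$\theta\ell\le\mathbb E\gamma(Q_0)+\sum_{k=1}^{H-1}\gamma(Q_k)/k,$$
and the same summation proves (4). □

For $E\ge4D$, the loss in (3) is $O(1+\ln(H/E))$. If, in addition, at least half of each plan is executed, the loss is below 13.

For Poisson rewards on complete graphs, the logarithm disappears if each window is solved exactly. The proof inserts one step into an optimal plan and telescopes the value function, a device from economic model predictive control [12].

**Theorem 3.** (Exact optimization with Poisson rewards). Let $D=E=1$ and let all rewards be Poisson. If an optimal joint $H$-step plan is chosen in every round, then $J^\star\le9J$ for every $H$. In particular, this holds for Algorithm 1 with one agent.

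**Proof.** Let $V_k(t)\in[0,Mk]$ be the optimal $k$-step reward from the state at time $t$, and let $d_t=V_H(t)-V_{H-1}(t)$. Step $t+1$ pays $V_H(t)-V_{H-1}(t+1)$, so
$$\sum_{t=0}^{T-1}d_t\le R_T+MH. \tag{8}$$

Fix $t$ and an optimal $(H-1)$-step plan $P$. Since $D=1$, we may insert any joint step at any position $s\in[1,H]$, delaying the remaining steps by one. This lowers the reward of no node and raises the total by at most $d_t$. With $O$ from Lemma A.7, consider three random insertions.

- Insert the step of $O$ at time $0$ at an independent uniform position.
- For $k$ uniform in $[1,H]$, insert a copy of step $k$ of $P$ at position $1$. If $k=H$, insert any step.
- Do the same at position $H$.

Fix a node $v$ of age $A$ at time $t$, and let $\alpha,\beta,\beta'$ be its expected gains in these three experiments. Put $z=\mathrm e^{-\lambda_v}$, $r=\mathbb P(0\in O_v)$ and $c=\min(r,1-z)$. We show that
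$$6\alpha+\beta+\beta'\ge c(1-z^A). \tag{9}$$
If $P$ does not scan $v$, then $\alpha\ge r(1-z^A)$ and we are done. Otherwise, its scans $k_1<\dots<k_n$ divide the $H$ positions into the stretches $[1,k_1]$, $[k_i+1,k_{i+1}]$ and $[k_n+1,H]$. Note that splitting a gap into parts $j$ and $j'$ gains $(1-z^j)(1-z^{j'})$.

The last stretch, of length $y$, contributes $r\sum_{j=1}^y(1-z^j)$ to $H\alpha$. Also $H\beta'\ge1-z^y\ge c\sum_{j=1}^yz^j$. Together these are at least $cy$. For the first stretch the same two bounds hold, with $\beta$ in place of $\beta'$, after multiplication by $1-z^A$.

In an interior stretch of length $y$, the delay alone gains $(1-z)z^y$. By concavity $1-z^j\ge\frac jy(1-z^y)$ for $j\le y$, and $\sum_{j=1}^yj(y+1-j)\ge y^3/6$. So the contribution to $H\alpha$ is
$$\sum_{j=1}^y\Big[(1-z)z^y+r(1-z^j)(1-z^{y+1-j})\Big]\ge cy\Big[z^y+\tfrac16(1-z^y)^2\Big]\ge\frac{cy}6.$$
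Adding over the stretches gives (9).

Since $\theta_{v,a}\le\min(1,ar)$, node $v$ contributes at most $c$ to $\Theta$. Summing (9) over the nodes yields
$$\Theta\le8d_t+\sum_v(1-z_v)z_v^{A_v(t)}.$$
Over a gap of length $g$ between executed scans of $v$, the terms $(1-z_v)z_v^{A_v(t)}$ add up to $1-z_v^g$, which is the reward collected at the end of that gap. Their sum over all $v$ and $0\le t<T$ is therefore at most $R_T+N$. With (8), this gives $T\Theta\le9R_T+8MH+N$, and the theorem follows. □

## 5. DEMONSTRATIVE EXAMPLES

We now construct instances in which valuable nodes appear in every plan and are never scanned. In each of them, these nodes have gone unvisited for a long time when the mission begins.

**Theorem 4.** (The logarithm is necessary). Let $D=E=1$.

(a) For every $H\ge3$ there are a one-agent instance with ramp rewards and a run of Algorithm 1 with $J=1$ and $J^\star\ge h(\lfloor H/3\rfloor)$. Consequently, the worst-case loss over instances and tie-breaking lies between $\ln H-\ln3$ and $\ln H+3$.

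(b) For every $H\ge8$ there is a two-agent instance with a fixed order in which every run has loss at least $h(\lfloor H/8\rfloor)/16$.

**Proof.** (a) Let $m=\lfloor H/3\rfloor$. Node $0$ has $\psi_0(t)=\min(t,1)$. Node $j\in[1,m]$ has
$$\psi_j(t)=\min(t,a_j)/j,\qquad a_j=H-2j,\qquad t_j^0=-H.$$
Since $a_j\ge m$, cycling through $1,\dots,m$ shows that $J^\star\ge h(m)$.

Suppose that only node $0$ has been scanned so far, and number the slots of the window $0,\dots,H-1$. The *reference plan* scans each $j\ge1$ in slots $j$ and $H-j$, and node $0$ in all other slots, including slot $0$. We show that it is optimal. The algorithm may then choose it forever, which gives $J=1$.

Consider any plan, and suppose it scans node $j$ exactly $n_j$ times for a reward $w_j$. Its value is $H+\sum_{j\ge1}(w_j-n_j)$. This exceeds the reference value by $\sum_{j\ge1}x_j/j$, where
$$x_j=jw_j-2a_j-j(n_j-2).$$
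If $n_j\ge2$, let $l_j$ and $H-r_j$ be the first and last slots used for $j$. Otherwise set $l_j=r_j=m$. Put $e_j=2j-l_j-r_j$.

If $n_j\ge2$, the scans of $j$ span $a_j+e_j$ steps, so $jw_j\le\min(n_ja_j,\,2a_j+e_j)$. If $n_j\le1$, then $x_j\le j-a_j\le3(j-m)\le e_j\le0$. Hence
$$x_j\le\min(0,e_j)\ \text{ if }n_j\le2,\qquad x_j\le e_j-j\ \text{ if }n_j\ge3. \tag{10}$$
Different nodes use different slots. So for $k\le m$ we have $\sum_{j\le k}l_j\ge k(k-1)/2$ and $\sum_{j\le k}r_j\ge k(k+1)/2$, and the substitute values $m\ge k$ preserve both bounds. Therefore
$$\sum_{j\le k}e_j\le k. \tag{11}$$

We deduce that $\sum_{j\le k}x_j\le0$ for every $k\le m$. This is immediate if $n_j\le2$ for all $j\le k$. Otherwise, let $k'$ be the largest $j\le k$ with $n_j\ge3$. By (10) and (11),
$$\sum_{j\le k}x_j\le\sum_{j\le k'}x_j\le\sum_{j\le k'}e_j-k'\le0.$$
Since $1/j$ decreases, summation by parts gives $\sum_jx_j/j\le0$. So the reference plan is optimal. The last assertion of (a) follows from (4).

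(b) Let agent 1 and the nodes $\mathsf x,\mathsf y$ be as in Lemma A.9, with both nodes last scanned at time $0$. Put $m=\lfloor H/8\rfloor$ and $H'=2\lfloor H/2\rfloor$. Agent 2 plans second and moves on $\{\mathsf x,0,1,\dots,m\}$, where $\psi_0(t)=\frac12\min(t,1)$ and, for $j\ge1$,
$$\psi_j(t)=\min(t,a_j)/(8j),\qquad a_j=H'+2-4j,\qquad t_j^0=-H.$$
Suppose that $\mathsf x,\mathsf y$ have just been scanned and that nodes $1,\dots,m$ have not been scanned during the mission. Number the steps $1,\dots,H$ and subtract $1/2$ from the gain of every step of agent 2. Its objective becomes a sum of one term per node.

The term of node $0$ vanishes. The term of $\mathsf x$ is maximized only by scanning $\mathsf x$ at exactly the odd steps. The term of $j\ge1$ is at most $2a_j/(8j)-1$. For at most two scans this follows from $a_j\ge4j$, and for more scans from $H-1<a_j+4j$. Scans at the even steps $2j$ and $H'+2-2j$ attain this bound.

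All these maxima can be attained together, so every optimal plan starts with $\mathsf x$. By induction, only $\mathsf x$ and $\mathsf y$ are ever scanned, and $J\le2$. Cycling through $1,\dots,m$ gives $J^\star\ge h(m)/8$. □

The next instance uses only Poisson rewards and should be compared with Theorem 3. One agent announces scans that it never makes, and these announcements keep many other agents away.

**Theorem 5.** (Sequential greedy with Poisson rewards). Let $D=E=1$, $n=\lfloor H/2\rfloor$ and $h(n)\ge4$. There is an instance with Poisson rewards of positive rates and agent-specific node sets in which, for a fixed order, every run of Algorithm 1 has loss at least $\sqrt{h(n)}/28$. For odd $H$, the same holds for the best-first order.

**Proof.** Put $b=h(n)^{-1/2}\le1/2$, $\delta=\mathrm e^{-H}$ and $z=\delta/(8H)$. There are $n$ *targets*, of rates $\lambda_j=b/(2j)$ and total rate $\Lambda=\sqrt{h(n)}/2$. The agents, in order, are as follows.

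- Agent 1 moves on $\{\mathsf x,\mathsf y\}$ as in Lemma A.9.
- Agent 2 moves on $\mathsf x$ and the targets.
- Each of $\lceil\Lambda\rceil$ *followers* moves on the targets and on $2H$ private nodes of rate $2b/H$.

The last pre-mission scans are at time $0$ for $\mathsf x,\mathsf y$, at $-H$ for the private nodes, and at $-A$ for the targets. We take $A$ so large that
$$n\mathrm e^{-\lambda_nA}\le z,\qquad \mathrm e^{-\lambda_iA}<\mathrm e^{-\lambda_j(A+H)}(\mathrm e^{\lambda_j}-1)\quad(i<j). \tag{12}$$
These inequalities persist when $A$ increases. We show by induction that every round executes scans of $\mathsf x$ and $\mathsf y$ and of no target. Let $A$ now denote the current common age of the targets. The *deficit* of a plan is $H$ minus its marginal gain.

*Agent 2.* By Lemma A.9 and (12), a plan that scans $\mathsf x$ at all odd steps and each target once has deficit at most $4zH+z<\delta$. Any other plan scans $\mathsf x$ at an even step or repeats a target, so it has deficit at least $\delta$.

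In a plan of the first kind, suppose that $i<j$ and target $i$ comes after target $j$. Exchanging them loses less than $\mathrm e^{-\lambda_iA}$ at $i$ and gains at least $\mathrm e^{-\lambda_j(A+H)}(\mathrm e^{\lambda_j}-1)$ at $j$. By (12), the optimal plan therefore starts with $\mathsf x$ and scans target $j$ at step $2j$.

*Followers.* Suppose that a follower's plan starts with target $j$. By submodularity and agent 2's scan at step $2j$, deleting this first scan loses at most
$$\psi_j(A+1)+\psi_j(2j-1)-\psi_j(A+2j)\le\psi_j(2j-1)<b.$$
At most $H-1$ of the follower's private nodes occur in its plan, and at most $H$ have age below $H$. Scanning one of the others at the first step gains at least $1-\mathrm e^{-2b}\ge b$. So the plan was not optimal, and the induction is complete.

*The loss.* A node of rate $\lambda$ yields at most $\lambda$ per step in the long run. Thus $J\le2+4b\lceil\Lambda\rceil\le6$.

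For comparison, let each follower independently scan target $j$ with probability $\lambda_j/\Lambda$ at every step. That target is then scanned with probability $p_j\ge q_j:=1-\mathrm e^{-\lambda_j}$ per step. Its gaps are geometric, so its expected long-run reward per step is
$$\frac{p_jq_j}{p_j+q_j-p_jq_j}\ge\frac{q_j}2\ge\frac7{16}\lambda_j.$$
Hence $J^\star\ge7\sqrt{h(n)}/32$, and the loss is at least $\sqrt{h(n)}/28$.

*Best-first order.* Let $H$ be odd. We check, within the same induction, that agents 1 and 2 are selected first and second.

A follower always starts with one of its oldest private nodes. Otherwise, exchanging the starting node with an older one throughout the plan would strictly improve the plan, by strict monotonicity and concavity of the reward. The private ages therefore never exceed $3H$, and a planned private scan pays at most $1-\mathrm e^{-8b}\le1-\delta$. Every plan of a follower contains a private node or repeats a target, so it has deficit at least $\delta$.

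If agent 2 planned first, it would repeat a target or scan $\mathsf x$ at least $n+1$ times. In the latter case some scan of $\mathsf x$ has age one. Either way its deficit would be at least $2z$. Agent 1 has deficit below $2z$ and is selected first. Agent 2 then has deficit below $\delta$ and is selected second. □

The last example adapts the waiting mechanism of [10] to Poisson rewards. With $D=2$ it shows that, for every $H\ge3$, replanning at each step has no guarantee on graphs of diameter two.

**Theorem 6.** (Short execution horizons). Let $E<D$ and $H\ge2D-1$. For every $\epsilon>0$ there is a one-agent instance of diameter $D$ with Poisson rewards, some of rate zero, such that $J^\star\ge(1-1/\mathrm e)/D$ and every run of Algorithm 1 has $J\le\epsilon$.

**Proof.** Write $H=(D-1)+nD+r$ with $n\ge1$ and $0\le r<D$. We may assume $\epsilon<1/(4H)$. Choose $\lambda>0$ with $\lambda H^2<(1-\mathrm e^{-\epsilon})^2$, and an integer $K\ge\max(n,1/\lambda)$.

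Take $K+1$ paths, called legs, of $\lfloor D/2\rfloor$ edges each. Identify their first nodes if $D$ is even, and join their first nodes in a clique if $D$ is odd. The tips of different legs are at distance $D$. One tip is the *home*. It has rate $\epsilon$, it was scanned at time $0$, and the agent starts there. Replace one other tip by a clique of $r+1$ copies, each adjacent to the preceding node of its leg. All tips except the home are *targets*. They have rate $\lambda$ and a common age $A$ with $1-\mathrm e^{-\lambda A}\ge1/2$. The remaining nodes have rate zero. Touring the $K$ target legs gives $J^\star\ge(1-1/\mathrm e)/D$.

Suppose that the agent has stayed at home so far. Scanning $x$ distinct targets on $k$ legs takes at least $kD+(x-k)$ steps, and $x-k\le r$. It follows that $x\le n+r$. Equality is attainable with $k=n$ and $D-1$ spare steps. The only other possibility for equality is $k=n+1$, with no spare step.

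The targets pay $x(1-\mathrm e^{-\lambda A})+\eta$, where $A$ is their current age and $0\le\eta\le\lambda H^2<1/4$. The home pays at most $\epsilon H<1/4$. So an optimal plan has $x=n+r$. Returning home from a target would take $D$ additional steps, so such a plan can scan the home only at steps $1,\dots,D-1$. Scanning it at all these steps is feasible, and omitting any of them loses at least $(1-\mathrm e^{-\epsilon})^2>\lambda H^2$. Every optimal plan therefore stays at home for its first $D-1\ge E$ steps. By induction the agent never leaves, and $J\le\epsilon$. □

## 6. CONCLUSION AND FUTURE WORK

The factor $1/2$ of sequential greedy planning does not survive receding horizon execution. With bounded concave rewards, complete graphs and replanning at every step, the worst-case loss is $\ln H+O(1)$. A constant guarantee is recovered on general graphs by executing at least $4D$ steps and a fixed fraction of each plan.

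Two gaps remain. For teams with Poisson rewards and $D=E=1$, we place the worst-case loss only between the orders $\sqrt{\ln H}$ and $\ln H$, and the constant in Theorem 5 makes the lower bound informative only for extremely large $H$. We also do not know whether the loss is bounded when $D\le E\le2D-2$. Unequal step durations, time-varying rates and the terminal term of [2] are not covered by our analysis.

## Appendix A.

**Lemma A.7.** For every $\varepsilon>0$ there is a periodic joint walk $O$ on $\mathbb Z$, with a uniformly random phase, such that the numbers $\theta_{v,a}=\mathbb P(0\in C_a(O_v))$ satisfy
$$\Theta:=\sum_{v,a}\mu_{v,a}\theta_{v,a}\ge J^\star-\varepsilon.$$
Moreover, $\mathbb E|C_a(O_v\cap W)|\ge\theta_{v,a}|W|$ for every finite interval $W$.

**Proof.** Append to an optimal $T$-step joint walk $D$ steps that return every agent to its initial position, and repeat the result with period $T+D$. Then $(T+D)\theta_{v,a}$ is the sum of $\min(g,a)$ over the cyclic gaps $g$ between scans of $v$. These include all gaps of the optimal walk except the first at each node. Hence $(T+D)\Theta\ge R_T^\star-\Psi$, and a suitable large $T$ gives the first claim.

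For $t\in O_v$, let $m_t$ be the minimum of $a$ and the time to the next scan of $v$. Let $m_t=0$ for other $t$. The intervals $[t,t+m_t-1]$ with $t\in O_v$ partition $C_a(O_v)$, so $\mathbb E m_t=\theta_{v,a}$ for every $t$. The second claim follows from $|C_a(O_v\cap W)|\ge\sum_{t\in W}m_t$. □

**Lemma A.8.** Let $E\ge2D-1$. Consider a round of Algorithm 1 with start time $t$, history $S$, joint plan $P$ and executed reward $G$. Every joint walk $Q$ on $[t+D,t+E+1-D]$, from any starting nodes, satisfies $\Delta(Q|S\cup P)\le G$.

**Proof.** Split $P^i$ into its executed part $B^i$ and the remainder $F^i$, and let $X=S\cup P^1\cup\dots\cup P^{i-1}\cup F^i$. Agent $i$ can reach the start of $Q^i$ in $D$ steps and follow $Q^i$. If $E<H$, it can then rejoin $P^i$ at time $t+E+1$. So some feasible plan contains $Q^i\cup F^i$. Optimality of $P^i$ and monotonicity give $\Delta(Q^i|X)\le\Delta(B^i|X)$. By submodularity,
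$$\Delta(Q^i|S\cup P)\le\Delta(Q^i|X)\le\Delta(B^i|X)\le\Delta(B^i|S\cup B^1\cup\dots\cup B^{i-1}).$$
Summed over $i$, the left side is at least $\Delta(Q|S\cup P)$ and the right side equals $G$. □

**Lemma A.9.** Let $H\ge2$ and $0<z\le1/(8H)$. Let agent 1 move on two adjacent nodes with the Poisson rewards $\psi_{\mathsf x}(t)=1-(2z)^t$ and $\psi_{\mathsf y}(t)=1-z^t$. Suppose that both nodes have age zero at the start of a round and that agent 1 plans first. Then its unique optimal plan is $\mathsf y,\mathsf x,\mathsf y,\mathsf x,\dots$, which gains more than $H-2z$. Given this plan, the gains of further scans of $\mathsf x$ are additive. Each is between $1-4z$ and $1$ at an odd step, and zero at an even step.

**Proof.** The stated plan falls short of $H$ by at most $z+4Hz^2<2z$. A plan starting with $\mathsf x$ falls short by at least $2z$. Any other plan starting with $\mathsf y$ scans some node at two consecutive steps, so it also falls short by at least $2z$.

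A further scan of $\mathsf x$ at an even step duplicates a scan of agent 1. At an odd step it splits a gap of length two and gains $(1-2z)^2$, unless it is at the last step, where it gains $1-2z$. Different odd steps affect different gaps. □
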